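# Learning Mallows Mixtures with the Optimal Dependence on Components and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Mallows models describe rankings collected from a heterogeneous population, but existing learning guarantees treat the number $k$ of components as a constant. We determine how the cost of learning depends jointly on $k$ and on a known common dispersion $\phi$, up to a constant factor in the exponent. The governing quantity is $K=(2/(1-\phi))^{\log_2 k}$. We prove that Mallows noise shrinks the $\ell_1$ norm of a $k$-sparse signed measure by a factor of at most $K^{O(1)}$, for any number $n$ of items and arbitrary central rankings. We then give an algorithm that recovers all centers of a mixture with weights at least $\gamma$ from $(K/\gamma)^{O(1)}\log n$ samples in time $(nK/\gamma)^{O(1)}$. All implied constants are absolute. For $\phi\ge 1/4$ and $n\ge2\log_2k+2$, at least $K/9$ samples are necessary.

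## 1 Introduction

Preference data often come from several subpopulations, each with its own consensus ranking. The Mallows model [14] describes one subpopulation: a ranking at Kendall distance $d$ from the center has probability proportional to $\phi^d$. The learning problem is to recover the centers and weights of a mixture of $k$ such models. Awasthi et al. [1] solved it for two components, and Liu and Moitra [12] solved it for every constant number of components.

These guarantees deteriorate rapidly as $k$ grows. Write $\mu=1-\phi$. Even with a common dispersion, the identifiability bound of [12, Theorem 1.2] is
$$\frac{\mu^{2k^2}}{2n^{4k}(k+1)^{2k^2+4k}}.$$
Liu and Moitra asked whether the dependence on $k$ can be improved, and showed that exponential dependence is unavoidable when dispersions may differ. The case of a common dispersion remained open.

The closest work is by Mao and Wu [16]. For a known common dispersion, they recover the centers from $\mathrm{poly}(1/\mu,1/\gamma)\log n$ samples, where the polynomial and its degree depend on $k$. They also show that, with $n$ and $k$ fixed and $\mu\to0$, the sample complexity has order $\mu^{-2\lfloor\log_2k\rfloor-2}$. This suggests that $(2/\mu)^{\Theta(\log k)}$ is the answer for all parameters at once. Such a bound must, in particular, be polynomial in $k$ at every fixed noise level, with degree only logarithmic in $1/\mu$.

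We prove this bound. A natural approach is to apply the inverse noise operator to a family of test functions. However, our bound for exactly undoing the noise across even one position is exponential in $1/\mu$, so we split the inversion between two scales. Inside short blocks, we estimate products of comparisons approximately, at a cost polynomial in the inverse bias. Between blocks, we invert exactly, and the distance between block boundaries absorbs the exponential cost. An inequality for sparse signed measures turns both local statements into global ones.

We make three contributions. First, we prove a generic isolation theorem whose exponent is logarithmic in the cost of reading one feature (Theorem 2). Second, we derive the optimal stability exponent for Mallows mixtures, up to an absolute constant (Theorem 1). Third, we give an algorithm that attains this exponent in both time and samples, while keeping the sample size logarithmic in $n$ (Theorem 3).

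Section 2 reviews related work and Section 3 fixes notation. Section 4 treats stability and Section 5 gives the algorithm. The remaining proofs are in the appendices.

## 2 Related work

Invertibility of the Mallows operator follows from Zagier's determinant formula [19]. Chierichetti et al. [4] proved identifiability by other means and gave an efficient algorithm for well-separated centers. De, O'Donnell and Servedio [5] obtained $n^{O(\log k)}$-time algorithms for other noise models on rankings, including the Cayley–Mallows model. We use the conditional product structure of blocks as in [12], and reconstruction from $O(\log k)$ simultaneous comparisons as in [16].

Two devices come from population recovery. Suppressing distant components with a filter on the observation is due to Lovett and Zhang [13]; see also De, Saks and Tang [6]. Extending and pruning a candidate list is due to Dvir et al. [10]. Estimating clean expectations through an inverse corruption operator is standard in weak supervision [18], and Futami and Ishida [11] apply it to families of witness moments. Our algorithm uses regularized and support-restricted versions of this correction.

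Our expansion of the inverse operator rests on the descent identity used by Bożejko and Speicher [3] and is closely related to formulas of Meljanac and Svrtan [17]. The expansion of the Mallows kernel in comparisons appears in [15]. The induction in Appendix B.5 is a noncommutative form of Dobrushin's argument for polymer models [8].

## 3 Preliminaries

### 3.1 Mallows mixtures

A ranking $\pi\in S_n$ maps positions to items. The Kendall distance $d(\pi,\sigma)$ counts the pairs of items that $\pi$ and $\sigma$ order differently. Throughout, $\phi\in(0,1)$, $k\ge2$, $\log$ is to base 2, and
$$\mu=1-\phi,\qquad \beta=\frac{1+\phi}{1-\phi}\le\frac2\mu,\qquad K=(2/\mu)^{\log k}=k^{\log(2/\mu)}.$$
Constants in $O(\cdot)$ are absolute, and arithmetic operations have unit cost.

We regard signed measures on $S_n$ as elements of the group algebra, with $(\pi\tau)(i)=\pi(\tau(i))$. Thus $d(\pi,\pi\tau)=\operatorname{inv}\tau$, the number of inversions of $\tau$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm, which is submultiplicative. Elements acting on disjoint intervals of positions commute.

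For an interval $I$ of positions, let $P_I=\sum_\tau\phi^{\operatorname{inv}\tau}\tau$, summed over permutations of $I$. Put $W=P_{[n]}/\|P_{[n]}\|$. The Mallows distribution with center $\pi$ is $\pi W$. A $k$-mixture is $wW$, where $w$ is a probability distribution on at most $k$ rankings.

### 3.2 Cuts and block factorizations

The *cut* $j$ lies between positions $j$ and $j+1$, and the *prefix set* of $\pi$ at $j$ is $\pi([j])$. A permutation *preserves* $j$ if it maps $[j]$ to itself, and otherwise *breaks* $j$. An adjacent transposition changes only one prefix set. Hence rankings that differ in $r$ prefix sets are at distance at least $r$.

A set $C$ of cuts divides $I$ into blocks. Let $P_{I,C}$ be the product of $P_{I'}$ over these blocks $I'$, and put $W_C=P_{[n],C}/\|P_{[n],C}\|$. The *block contents* of a ranking are the sets of items in its blocks. Let $R_{I,C}=\sum_u\phi^{\operatorname{inv}u}u$, summed over permutations of $I$ that increase on each block. We use four standard facts [2, 9].

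**(F1)** The element $P_I$ is a product of $|I|$ explicit factors with at most $|I|$ terms each, and $\|P_I\|=\prod_{i\le|I|}\frac{1-\phi^i}{\mu}$. If $\tau\sim W$, then $\tau^{-1}\sim W$. The counts $\#\{p'>p:\tau(p')<\tau(p)\}$, for $p\in[n]$, are independent truncated geometric variables with ratio $\phi$. The same holds for the counts $\#\{p'<p:\tau(p')>\tau(p)\}$. In particular, each of $\tau(p)-p$ and $p-\tau(p)$ is at least $x$ with probability at most $\phi^x$.

**(F2)** Every $\tau$ factors uniquely as $uv$, where $u$ increases on each block and $v$ preserves the blocks, and inversion numbers add. Thus $P_I=R_{I,C}P_{I,C}$, and $u,v$ are independent when $\tau\sim W$. If $\sigma=\pi uv$, then $\pi u$ is $\sigma$ with each block sorted according to $\pi$.

**(F3)** Let $*$ extend $\tau\mapsto\tau^{-1}$ linearly. It reverses products, preserves norms and fixes $P_{I,C}$, so $P_I=P_{I,C}R_{I,C}^*$. Consequently, the relative orders that $\sigma\sim\pi W$ induces on the blocks of $\pi$ have joint law $\pi W_C$.

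**(F4)** The norm $\|R_{I,C}\|$ is a Gaussian multinomial coefficient, so
$$\|R_{I,C}\|\le\prod_{j\ge1}(1-\phi^j)^{-|C|}\le e^{2|C|/\mu}.$$
The last step uses $\sum_j\frac{\phi^j}{j(1-\phi^j)}\le\sum_j\frac1{j^2\mu}$.

## 4 Stable identifiability of Mallows mixtures

**Theorem 1 (Stability).** There is an absolute constant $c_0$ such that, for all $n,k,\phi$ and every signed measure $f$ on at most $k$ rankings,
$$\|fW\|\ge K^{-c_0}\|f\|.$$

The parity construction used in [12, 16] shows that this exponent has the correct order. Appendix D contains the short calculation.

**Proposition 1 (Lower bound).** Let $\phi\ge1/4$ and $n\ge2\lfloor\log k\rfloor+2$. There are two $k$-mixtures with disjoint sets of centers, weights at least $1/k$, and $\ell_1$ distance at most $2K^{-1/2}$. Distinguishing them with success probability $2/3$ requires at least $K/9$ samples.

We first state a generic inequality, then give the Mallows estimates needed to apply it.

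### 4.1 A generic isolation theorem

Suppose that restricting a signed mixture by $r$ features increases its norm by a factor of at most $B^r$. Restricting by all $m$ features could then cost $B^m$. For sparse mixtures, we can remove the dependence on $m$.

**Theorem 2 (Isolation).** Let $\mathcal A$ have at most $s$ elements, where $s\ge2$. Give each $a\in\mathcal A$ a feature vector $x(a)=(x_1(a),\dots,x_m(a))$ and a distribution $Q_a$ on a common finite set. Let $\rho$ be the Hamming distance between feature vectors. Suppose that $f:\mathcal A\to\mathbb R$ has $\|f\|\le1$, and that $B\ge1$, $c\in(0,1]$ and $\eta\ge0$ satisfy:

1. $\sum_y\min\{Q_a(y),Q_b(y)\}\le4e^{-c\rho(a,b)}$ for all $a,b$;
2. $\big\|\sum_{a:x_S(a)=v}f(a)Q_a\big\|\le B^{|S|}\eta$ for all $S\subseteq[m]$ and all $v$.

Then, with $J=\lceil\log(6B/c)\rceil$, every feature vector $z$ satisfies
$$\Big\|\sum_{a:x(a)=z}f(a)Q_a\Big\|\le3\,(s^{J+2}\eta)^{1/3}.$$

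The proof, in Appendix A, uses the following moment inequality. The algorithm uses it as well.

**Lemma 1.** Let $J\ge1$ be an integer and put $t=(1-2^{-J})^{-2}-1$, so that $t\le6\cdot2^{-J}$. Let $g$ be a real function on the subsets of a finite set, with at most $s$ nonzero values. Put $G(S)=\sum_{x\supseteq S}g(x)$. Then
$$\sum_St^{|S|}G(S)^2\ge s^{-J}\sum_xg(x)^2.$$

### 4.2 Estimates for Mallows noise

The statements in this subsection are proved in Appendix B.

**Overlap.** The first estimate supplies the first hypothesis of Theorem 2.

**Lemma 2.** A sample from $\pi W$ reverses any fixed pair with probability at most $1/2-\mu/4$. Moreover,
$$\sum_\sigma\min\{(\pi W)(\sigma),(\pi'W)(\sigma)\}\le4\exp\big(-\mu^3d(\pi,\pi')/256\big).$$

**Short blocks.** Let the blocks of $C$ have length at most $L$, where $L\ge2$. Fix their contents, and let $X$ be the set of rankings with those contents. Designate at most $r$ items. Let $g$ indicate that $q$ specified pairs of designated items occur in specified orders. Let $h$ be a $[-1,1]$-valued function of the positions of the designated items. Consider the witness
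$$\psi(\pi)=g(\pi)\,\mathbb E_{\sigma\sim\pi W_C}h(\sigma).$$

**Lemma 3 (Approximate correction).** Every signed measure $f$ on $X$ satisfies
$$|\langle f,\psi\rangle|\le\beta^{q/2}L^{r/2}\sqrt{\|f\|\,\|fW_C\|}.$$
For every $\zeta>0$, there is also a function $\widehat\psi$ of the designated positions with
$$|\widehat\psi|\le\beta^qL^r/\zeta,\qquad \big|\mathbb E_{\sigma\sim\pi W_C}\widehat\psi(\sigma)-\psi(\pi)\big|\le\zeta\quad\text{for all }\pi\in X.$$
It can be computed from $h$ in time $L^{O(r)}n^{O(1)}$.

The power of $1/\zeta$ depends on neither the noise nor the number of comparisons. Together with Theorem 2, this gives stability for short blocks.

**Proposition 2.** Let the blocks of $C$ have length at most $L$, where $L\ge2$, and let $s\ge2$. If $f$ has at most $s$ support points for each choice of block contents, then
$$\|fW_C\|\ge s^{-44\log(L/\mu)}\|f\|.$$

**One cut.** Say that a group algebra element $F$ has *cost* $b$ if a randomized $n^{O(1)}$-time procedure outputs $(\omega,\tau)$ with $|\omega|\le b$ and $\mathbb E[\omega\tau]=F$. This implies $\|F\|\le b$.

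**Lemma 4.** Every $P_I$ is invertible. For every cut $j$ inside $I$, the element $P_I^{-1}P_{I,\{j\}}$ has cost
$$B_0=\frac3\mu\exp\Big(\frac{\ln^2(8/\mu^2)}{2\mu}\Big).$$

**Well-spaced cuts.** Although $B_0$ is large, only its logarithm enters the block length. Set
$$H=\Big\lceil\frac4\mu\Big(\ln(8B_0)+\frac4\mu\Big)\Big\rceil=(2/\mu)^{O(1)}.$$
Let $C_1$ and $C_2$ be the odd and even multiples of $H$ in $[n-1]$, respectively. Put $V=R_{[n],C_1}/\|R_{[n],C_1}\|$, so that $W=VW_{C_1}$.

**Proposition 3.** Let $f$ be any signed measure and let $S\subseteq C_2$. If $f'$ is the restriction of $f$ to rankings with specified prefix sets at $S$, then
$$\|f'W\|\le4^{|S|}\|fV\|.$$

### 4.3 Proof of Theorem 1

Normalize $\|f\|=1$ and put $\kappa=k^{-44\log(2H/\mu)}=K^{-O(1)}$.

Each $\pi V$ has exactly one support point for each choice of $C_1$-block contents. Proposition 2 therefore applies to $fV$ and gives $\|fV\|\le\|fW\|/\kappa$.

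Next, partition the support of $f$ according to the prefix sets at all cuts of $C_2$. The restriction $f'$ to some class has $\|f'\|\ge1/k$. Apply Theorem 2 with these prefix sets as features and with $Q_\pi=\pi W$. Since $\rho\le d$, Lemma 2 and Proposition 3 give its hypotheses with $c=\mu^3/256$, $B=4$ and $\eta=\|fV\|$. With $J=\lceil\log(6144/\mu^3)\rceil$, we obtain
$$\|f'W\|\le3\big(k^{J+2}\|fW\|/\kappa\big)^{1/3}.$$

Finally, all rankings in the support of $f'$ have the same $C_2$-block contents. By (F3), $f'W_{C_2}$ is a pushforward of $f'W$. A second application of Proposition 2 gives
$$\|f'W\|\ge\|f'W_{C_2}\|\ge\kappa/k.$$
Hence $\|fW\|\ge\kappa^4k^{-J-5}/27=K^{-O(1)}$. ∎

## 5 Learning algorithm

The algorithm extends the centers one position at a time. It uses two subroutines, both proved in Appendix C. The first identifies a center from a known list.

**Lemma 5.** There is $\Lambda=K^{O(1)}$ with the following property. Given a list $\mathcal L$ of at most $k$ rankings of a common set of at most $n$ items, and $\eta\in(0,1)$, a randomized procedure maps a ranking $\sigma$ to $\widehat u(\sigma)\in\mathbb R^{\mathcal L}$ in time $(nK/\eta)^{O(1)}$. It satisfies $\|\widehat u(\sigma)\|\le\Lambda$ and
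$$\big\|\mathbb E_{\sigma\sim aW}\widehat u(\sigma)-e_a\big\|\le\eta\qquad(a\in\mathcal L),$$
where $e_a$ is the coordinate vector of $a$.

The second removes the noise across one cut. We set $W_{\{n\}}=W$.

**Proposition 4.** Consider a $k$-mixture with weights at least $\gamma$, and let $\eta,\delta\in(0,1/2]$. There are procedures $\mathrm{Cut}_j:\sigma\mapsto(\omega,\sigma')$, for $j\in[n]$, that share a preprocessing batch of $(K/(\gamma\eta))^{O(1)}\log(n/\delta)$ samples. They run in time polynomial in $n$ and this batch size, and $|\omega|\le K^{O(1)}$. With probability at least $1-\delta/2$ over the batch, every $j$ and every center $\pi$ satisfy
$$\big\|\mathbb E_{\sigma\sim\pi W}[\omega\sigma']-\pi W_{\{j\}}\big\|\le\eta.$$

**Algorithm 1 (Prefix recovery).**

*Input:* $k,\phi,\gamma,\varepsilon$, a preprocessing batch and an independent estimation batch.

1. Set $\xi=\gamma\varepsilon/(3k)$. Let $\mathcal L_0$ contain only the empty prefix.
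2. For $j=1,\dots,n$:
   - Apply $\mathrm{Cut}_j$, with accuracy $\xi/(4\Lambda)$, to every estimation sample.
   - Extend each prefix in $\mathcal L_{j-1}$ by each unused item. Group the extensions by their item set $T$. Each group has at most $k$ members.
   - For each group, take $\widehat u$ from Lemma 5 with accuracy $\xi/4$. For each member $a$, let $\widehat w(a)$ be the sample average of
   $$\omega\,\mathbf 1\{\sigma'([j])=T\}\,\widehat u_a(\sigma'(1),\dots,\sigma'(j)).$$
   - Set $\mathcal L_j=\{a:\widehat w(a)\ge\gamma/2\}$. Abort if $|\mathcal L_j|>k$.
3. Output $\mathcal L_n$ and its estimated weights.

**Theorem 3 (Learning guarantee).** Let $\varepsilon,\delta\in(0,1/2]$. For any $k$-mixture with weights at least $\gamma$, Algorithm 1 uses
$$\big(K/(\gamma\varepsilon)\big)^{O(1)}\log(n/\delta)$$
samples and runs in time polynomial in $n$ and this quantity. With probability at least $1-\delta$, it returns exactly the set of centers, together with weights of $\ell_1$ error at most $\varepsilon$.

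For fixed $\phi$, the running time is polynomial in $n$ and $k$, with degree $O(\log(2/\mu))$ in $k$. For $\mu\ge n^{-O(1)}$, it is $n^{O(\log k)}$ times a polynomial in the accuracy parameters.

The sample bound does not require a minimum weight if computation is unrestricted.

**Corollary 1.** The mixing distribution of any $k$-mixture can be estimated to $\ell_1$ error $\varepsilon$, with probability $1-\delta$, from $K^{O(1)}\varepsilon^{-2}\big(n\log n+\log(1/(\varepsilon\delta))\big)$ samples.

*Proof.* For a finite class $\mathcal F$, the minimum distance estimator uses $O(\alpha^{-2}\log(|\mathcal F|/\delta))$ samples and returns a member whose $\ell_1$ error is at most three times the best error plus $\alpha$ [7, Chapter 6]. Take all $k$-mixtures whose weights are multiples of $1/\lceil k/\alpha\rceil$. There are at most $(n!(k/\alpha+2))^k$ of them, and the best error is at most $\alpha$. Choose $\alpha=\varepsilon K^{-2c_0}/4$ and apply Theorem 1 with $2k$ in place of $k$. ∎

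## 6 Conclusion and limitations

Mallows mixtures with a common dispersion can be learned at a cost polynomial in $(2/(1-\phi))^{\log k}$. This dependence is necessary for $\phi\ge1/4$, and the result holds for all numbers of components and all such noise levels simultaneously.

We have not optimized the absolute constant in the exponent. For fixed $n$ and $k$ and vanishing $\mu$, the result of [16] identifies the exact power of $1/\mu$, which ours does not. We assume that the dispersion is known, and the efficient algorithm requires a lower bound on the weights, as in [12, 16].

## Appendix A. Proofs of the generic statements

### A.1 Proof of Lemma 1

Put $\lambda=1-2^{-J}$ and $\tilde g(x)=\lambda^{-|x|}g(x)$. Expanding the squares gives
$$\sum_St^{|S|}G(S)^2=\sum_{x,y}g(x)g(y)(1+t)^{|x\cap y|}=\sum_{x,y}\tilde g(x)\tilde g(y)\lambda^{|x\triangle y|}.$$

Define $F(T)=\sum_x\tilde g(x)(-1)^{|x\cap T|}$. Let $\mathcal E(p)=\mathbb EF(T)^2$, where $T$ contains each element independently with probability $p$. Then
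$$\mathcal E(p)=\sum_{x,y}\tilde g(x)\tilde g(y)(1-2p)^{|x\triangle y|}.$$
The quantity to be bounded is $\mathcal E(2^{-J-1})$, and $\mathcal E(1/2)=\sum\tilde g^2\ge\sum g^2$.

Fix $T$, and let $g_T$ be the pushforward of $\tilde g$ under $x\mapsto x\cap T$. It has at most $s$ nonzero values. If $T'$ is a uniform subset of $T$, Cauchy–Schwarz and Parseval's identity give
$$F(T)^2\le s\sum_xg_T(x)^2=s\,\mathbb E_{T'}F(T')^2.$$
Averaging over $T$ gives $\mathcal E(p)\le s\,\mathcal E(p/2)$. Apply this $J$ times. ∎

### A.2 Proof of Theorem 2

Put $\theta=(s^{J+2}\eta)^{1/3}$. The claim is trivial if $\theta\ge1$, and the case $\eta=0$ follows by a limit. Assume $0<\theta<1$.

Let $\mathcal A_z=\{a:x(a)=z\}$ and $\nu=\sum_{a\in\mathcal A_z}f(a)Q_a$. Define the filter and weights
$$E=\Big\{y:\sum_{a\in\mathcal A_z}Q_a(y)\ge\frac\theta s\sum_{a\in\mathcal A}Q_a(y)\Big\},\qquad w(a)=\sum_{y\in E}Q_a(y)\operatorname{sign}\nu(y).$$
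Since $|f|\le1$, the mass of $|\nu|$ outside $E$ is at most $\theta$.

Let $D(a)=\{(i,x_i(a)):x_i(a)\ne z_i\}$. On $E$ we have $Q_a\le(s/\theta)\sum_{b\in\mathcal A_z}Q_b$. The first hypothesis therefore gives
$$|w(a)|\le\frac s\theta\sum_{b\in\mathcal A_z}\sum_y\min\{Q_a(y),Q_b(y)\}\le\frac{4s^2}\theta e^{-c|D(a)|}.$$

Let $g$ be the pushforward of $fw$ under $D$, and define $G$ and $t$ as in Lemma 1. Then $g(\varnothing)\ge\|\nu\|-\theta$ and $tB\le c$. The second hypothesis gives $|G(S)|\le B^{|S|}\eta$; a set $S$ assigning two values to one feature has $G(S)=0$. Hence
$$\begin{aligned}
s^{-J}g(\varnothing)^2&\le\eta\sum_S(tB)^{|S|}|G(S)|\\
&\le\eta\sum_a|f(a)w(a)|(1+tB)^{|D(a)|}\le\frac{4s^2\eta}\theta.
\end{aligned}$$
Thus $g(\varnothing)\le2\theta$, and $\|\nu\|\le3\theta$. ∎

## Appendix B. Proofs of the Mallows estimates

### B.1 Proof of Lemma 2

If $\sigma$ reverses a pair relative to $\pi$, exchanging those two items lowers $d(\pi,\sigma)$ by at least one. It does not change the order of any disjoint pair. Conditional on the orders of any disjoint pairs, the reversal probability is therefore at most $\phi/(1+\phi)\le1/2-\mu/4$.

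Let $d=d(\pi,\pi')\ge1$. Take a maximal matching, of size $q$, among the $d$ pairs on which $\pi$ and $\pi'$ disagree. The overlap is at most the sum of the two error probabilities of any test.

If $q\ge\mu d/32$, take a majority vote over the matching. By stochastic domination and Hoeffding's inequality, each error probability is at most $e^{-q\mu^2/8}\le e^{-\mu^3d/256}$.

Otherwise, vote over all $d$ pairs. The $2q$ endpoints of the matching cover these pairs. An error thus requires at least $d/2$ inversions involving the endpoints, so either their left or their right inversion counts sum to at least $d/4$. By (F1), the counts $Y$ within either family are independent, and $\mathbb E\phi^{-Y/2}\le(1-\phi)/(1-\sqrt\phi)\le2$. Markov's inequality bounds each error probability by $2\cdot2^{2q}\phi^{d/8}\le2e^{-\mu d/16}$. ∎

### B.2 Proof of Lemma 3

Let $\chi_e(\pi)\in\{\pm1\}$ record the order of the pair $e$, and put $\chi_T=\prod_{e\in T}\chi_e$. On $X$, the transition matrix is proportional to
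$$\phi^{d(\pi,\sigma)}=\prod_e\Big(\frac{1+\phi}2+\frac{1-\phi}2\chi_e(\pi)\chi_e(\sigma)\Big).$$
Its quadratic form at $F$ is therefore a positive multiple of $\sum_T\beta^{-|T|}\langle F,\chi_T\rangle^2$.

Multiplying $F$ by $\chi_S$ replaces $T$ by $T\triangle S$, so it increases this form by a factor of at most $\beta^{|S|}$. The indicator $g$ is an average of functions $\pm\chi_S$ with $|S|\le q$. By the triangle inequality for the associated seminorm, multiplication by $g$ increases the form by a factor of at most $\beta^q$.

Let $\Omega$ be the set of possible position assignments of the designated items, so $|\Omega|\le L^r$. The noise acts on positions and induces a stochastic matrix $M$ on $\Omega$. All fibers of $X\to\Omega$ have the same size. Pulling functions back to $X$ shows that $M$ is symmetric and positive semidefinite, and that
$$\langle gF,M(gF)\rangle\le\beta^q\langle F,MF\rangle\qquad(F\in\mathbb R^\Omega).$$
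Put $A=\beta^{q/2}L^{r/2}$. Since $\psi=g\cdot Mh$ and $\langle h,Mh\rangle\le|\Omega|$, Cauchy–Schwarz gives
$$|\langle F,\psi\rangle|=|\langle gF,Mh\rangle|\le A\langle F,MF\rangle^{1/2}.\tag{1}$$

For the first claim, take $F$ to be the pushforward of $f$. Then $\langle F,MF\rangle\le\|F\|\|MF\|\le\|f\|\|fW_C\|$.

For the second, (1) implies $\psi=M^{1/2}v$ for some $v$ with $\|v\|_2\le A$. Take the Tikhonov solution $\widehat\psi=(M+\alpha\,\mathrm{Id})^{-1}\psi$, with $\sqrt\alpha=2\zeta/A$. Since $\sqrt\lambda/(\lambda+\alpha)\le1/(2\sqrt\alpha)$ for $\lambda\ge0$,
$$\|\widehat\psi\|_2\le\frac{A^2}{4\zeta},\qquad\|\psi-M\widehat\psi\|_2=\alpha\|\widehat\psi\|_2\le\zeta.$$
These bounds imply the pointwise bounds. The factorization in (F1) computes $M$ within the stated time. ∎

### B.3 Proof of Proposition 2

The operator $W_C$ preserves block contents. It suffices to treat one choice of contents, with $\|f\|=1$.

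Use the orders of all within-block pairs as features, so that $\rho=d$. Define $Q_\pi$ as follows. Draw $\sigma\sim\pi W_C$. In each block of size at least two, independently choose a uniform pair of items and report the pair and its order in $\sigma$.

To test $\pi$ against $\pi'$, score a report $+1$ if it agrees only with $\pi$, $-1$ if it agrees only with $\pi'$, and $0$ otherwise. At most $\rho$ blocks can score. By Lemma 2, the expected total is at least $\mu\rho/L^2$ under $\pi$ and at most its negative under $\pi'$. Hoeffding's inequality gives the first hypothesis of Theorem 2 with $c=\mu^2/(2L^4)$.

For the second hypothesis, let $g$ specify $q$ features, and let $h$ be any $[-1,1]$-valued function of the report. The features touch at most $q$ blocks. Fix all the chosen pairs.

For each arrangement $y$ of the untouched blocks, let $f_y$ be the pushforward to the touched blocks of $f(\pi)\Pr_\pi(y)$. Writing $W'$ for the noise on those blocks, we have
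$$\sum_y\|f_y\|\le1,\qquad\sum_y\|f_yW'\|=\|fW_C\|.$$
Given $y$, the functions $g$ and $h$ together involve at most $4q$ items. Apply Lemma 3, sum over $y$ by Cauchy–Schwarz, and average over the chosen pairs. This gives
$$\Big|\sum_\pi f(\pi)g(\pi)\mathbb E_{Q_\pi}h\Big|\le(\sqrt\beta L^2)^q\|fW_C\|^{1/2}.$$
Taking the supremum over $h$ proves the hypothesis with $B=\sqrt\beta L^2$ and $\eta=\|fW_C\|^{1/2}$.

The features determine the ranking, and some $|f(\pi)|$ is at least $1/s$. Theorem 2 gives $1/s\le3(s^{J+2}\eta)^{1/3}$, so
$$\|fW_C\|\ge s^{-2J-10}/729\ge s^{-2J-20}.$$
Finally, $6B/c\le17(L/\mu)^6$. Hence $J\le12\log(L/\mu)$ and $2J+20\le44\log(L/\mu)$. ∎

### B.4 Proof of Lemma 4

Costs multiply under products. They add under sums, by sampling one summand with probability proportional to its cost. By (F1)–(F3), each $R^*_{I,C}$ has cost equal to its norm.

Let $|I|=\ell$ and let $w_I$ reverse $I$. A permutation occurs in $R_{I,C}$ exactly when its descents lie in $C$. Inclusion–exclusion over sets of interior cuts gives
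$$\sum_C(-1)^{|C|}R^*_{I,C}=(-1)^{\ell-1}\phi^{\binom\ell2}w_I=:y_I.\tag{2}$$
For $\ell\ge2$, the element $1-y_I$ has inverse $(1+y_I)/(1-\phi^{\ell(\ell-1)})$, of cost $1/\mu$.

Assume inductively that $P_{I'}$ is invertible for shorter intervals. By (F3), equation (2) becomes
$$\Big(\sum_{C\ne\varnothing}(-1)^{|C|-1}P_{I,C}^{-1}\Big)P_I=1-y_I.$$
Thus $P_I$ is invertible. Define
$$N_I=\sum_C(-1)^{|C|}P_{I,C}^{-1}=y_IP_I^{-1}.$$
Grouping nonempty $C$ by their first cut gives
$$P_I^{-1}=(1-y_I)^{-1}\sum_{I=I'\sqcup I''}P_{I'}^{-1}N_{I''},$$
where the sum is over splits into a nonempty left and right interval.

Consequently, $P_I^{-1}$ has cost $b_\ell$, where $b_1=1$ and $b_\ell=\mu^{-1}\sum_{i=1}^{\ell-1}b_ib_{\ell-i}$. This is the Catalan recurrence, so $b_\ell\le(4/\mu)^{\ell-1}$. The sampler makes $O(\ell)$ recursive calls. The element $N_I$ has cost $\phi^{\binom\ell2}b_\ell$.

Möbius inversion of the definition of $N_I$ gives
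$$P_I^{-1}=\sum_C\ \prod_{I'\text{ a block of }C}N_{I'}.$$
Let $j$ split $I$ into $I_1,I_2$. The terms with $j\in C$ sum to $P_{I,\{j\}}^{-1}$. Group the other terms by the block $I_0$ that straddles $j$, and let $I_-,I_+$ be the possibly empty intervals on its two sides. Then
$$P_I^{-1}P_{I,\{j\}}=1+\sum_{I_0}N_{I_0}\,(P_{I_-}^{-1}P_{I_1})(P_{I_+}^{-1}P_{I_2}).$$
Each parenthesized factor has the form $R^*$. By (F1), the product of their norms is at most $\mu^{-|I_0|}$.

There are at most $r$ choices of $I_0$ of length $r+1$. With $a=\ln(8/\mu^2)$, the total cost is at most
$$1+\frac1\mu\sum_{r\ge1}r2^{-r}e^{ar-\mu r^2/2}\le1+\frac2\mu e^{a^2/(2\mu)}\le B_0.\qquad∎$$

### B.5 Proof of Proposition 3

Call the blocks of $C_2$ *cells*. Each contains at most one cut of $C_1$. For a union $I$ of consecutive cells, write $R_I$ for $R_{I,C}$, where $C$ consists of the cuts of $C_1$ inside $I$. Let $A_I$ be the part of $R_I$ whose permutations break every cut of $C_2$ inside $I$.

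A permutation has no descent at a cut that it preserves. Classifying permutations by their preserved $C_2$-cuts therefore gives
$$R_I=\sum_{I=I_1\sqcup\dots\sqcup I_q}A_{I_1}\cdots A_{I_q},\tag{3}$$
summed over partitions into runs of consecutive cells.

**Long runs have small weight.** Suppose that a permutation $u$ in $R_I$ breaks $i\in C_2$. There are $p\le i<p'$ with $u(p)>i\ge u(p')$. Since $u$ increases on $(i-H,i+H]\cap I$, either $p\le i-H$ or $p'>i+H$. In either case, $u$ breaks at least $H$ cuts in $(i-H,i+H)$. These ranges are disjoint for different $i$.

Thus, if $I$ has $r\ge2$ cells, every permutation in $A_I$ has at least $H(r-1)$ inversions. Applying (F4) with $\sqrt\phi$ in place of $\phi$ gives
$$\|A_I\|\le\phi^{H(r-1)/2}e^{4r/\mu}.$$

Let $U_I$ be the product of $R_{I'}$ over the cells $I'$ of $I$. Lemma 4 and (F3) give $\|U_I^{-1}\|\le B_0^r$. Put $A_I'=U_I^{-1}A_I$ and $X_I=U_I^{-1}R_I$. Equation (3) remains valid with $X,A'$ in place of $R,A$. For one cell, $A_I'=1$. For $r\ge2$ cells, the choice of $H$ gives
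$$\|A_I'\|\le\big(B_0e^{4/\mu}e^{-\mu H/4}\big)^r\le8^{-r}.$$

**Removing an end cell.** Index intervals by cell numbers and set $X_\varnothing=1$. We show by induction on length that $X_{[a,b]}$ is invertible and
$$\|X_{[a,b]}^{-1}X_{[a,b-1]}\|\le2.\tag{4}$$
Grouping (3) by the last run gives
$$X_{[a,b-1]}^{-1}X_{[a,b]}=1+\sum_{j=a}^{b-1}X_{[a,b-1]}^{-1}X_{[a,j-1]}A'_{[j,b]}.$$
By telescoping the induction hypothesis, the sum has norm at most $\sum_{r\ge2}2^{r-1}8^{-r}=1/24$. A Neumann series proves (4). Grouping by the first run similarly proves $\|X_{[a,b]}^{-1}X_{[a+1,b]}\|\le2$.

**Splitting an interval.** Group (3) by the run, if any, that straddles the boundary between cells $i$ and $i+1$. This gives $X_{[a,b]}=X_{[a,i]}X_{[i+1,b]}(1+E)$, where
$$E=\sum_{a\le j\le i<j'\le b}\big(X_{[a,i]}^{-1}X_{[a,j-1]}\big)\big(X_{[i+1,b]}^{-1}X_{[j'+1,b]}\big)A'_{[j,j']}.$$
Therefore $\|E\|\le\sum_{r\ge2}(r-1)2^r8^{-r}=1/9$. Multiplying on the left by $U_{[a,b]}$ gives $R_{[a,b]}=R_{[a,i]}R_{[i+1,b]}(1+E)$.

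Let $R=R_{[n],C_1}$ and split successively at the cuts of $S$. We obtain $R=R^S\Gamma$, where all permutations in $R^S$ preserve $S$ and $\|\Gamma\|,\|\Gamma^{-1}\|\le2^{|S|}$. Because $R^S$ preserves the specified prefix sets, $f'R^S$ is a restriction of $fR^S$. Hence
$$\|f'R\|\le2^{|S|}\|f'R^S\|\le2^{|S|}\|fR^S\|\le4^{|S|}\|fR\|.$$
Divide by $\|R\|$ and use $\|f'W\|\le\|f'V\|$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 5

Write $p_a=aW$ and $h_a=p_a/\sum_{b\in\mathcal L}p_b$. These functions are explicitly computable. The matrix $G_{ab}=\mathbb E_{p_b}h_a$ is symmetric. By Cauchy–Schwarz and Theorem 1,
$$f^\top Gf=\sum_\sigma\frac{(fW)(\sigma)^2}{\sum_bp_b(\sigma)}\ge\frac{\|fW\|^2}k\ge\lambda\|f\|_2^2,\qquad\lambda=K^{-2c_0}/k.$$

Put $\Lambda=2\sqrt k/\lambda$. By simulation, compute a symmetric $\widehat G$ with $\|\widehat G-G\|_{\mathrm{op}}\le\eta/(2\Lambda)$, except with probability $\eta/(4\Lambda)$. Output $\widehat G^{-1}h(\sigma)$ if $\widehat G\succeq(\lambda/2)\mathrm{Id}$, and output zero otherwise.

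The output always has $\ell_1$ norm at most $\Lambda$. When the simulation succeeds, its mean under $p_a$ is $\widehat G^{-1}Ge_a$, which is within $\eta/2$ of $e_a$. Failure contributes at most another $\eta/2$. ∎

### C.2 Proof of Proposition 4

The case $j=n$ is trivial. If $k\ge e^{2/\mu}B_0$, then Lemma 4 and (F4) show that $W^{-1}W_{\{j\}}$ has cost $k$. Sampling $(\omega,\tau)$ from it and returning $(\omega,\sigma\tau)$ proves the claim with no error.

From now on, assume $k<e^{2/\mu}B_0$, so that
$$\log k\le(2/\mu)^{O(1)}.\tag{5}$$
Set
$$\Delta=\Big\lceil\frac1\mu\ln\frac8{\mu\eta}\Big\rceil,\quad m=2\Delta^2,\quad D=\lceil4\log(2k)\rceil,\quad\zeta=\frac{\gamma}{6(m+1)^D}.$$

**Step 1: comparison moments.** Let $g$ indicate specified orders for at most $D$ pairs. We construct an estimator of $g(\pi)$ with bias at most $\zeta$ for every $\pi$.

Put $\Delta'=\lceil2\mu^{-1}\ln(8D/\zeta)\rceil$ and $L=D\Delta'+1$. For an offset $o\in\{0,\dots,L-1\}$, let $C^o$ contain the cuts congruent to $o$ modulo $L$. Call a specified pair *near* if its positions in $\sigma$ differ by at most $\Delta'$. Each near pair is separated by at most $\Delta'$ offsets, so some offset separates no near pair. Let $h_o(\sigma)$ indicate that $o$ is the least such offset. Then $\sum_oh_o=1$, and $h_o$ depends on the positions of at most $2D$ items.

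Let $\pi_o$ be $\sigma$ with its $C^o$-blocks sorted according to $\pi$. If $h_o(\sigma)=1$, then $g(\pi_o)=g(\pi)$ unless $\sigma$ reverses a specified pair that is not near. That event requires one of the designated items to move by more than $\Delta'/2$. By (F1), its probability is at most $4D\phi^{\Delta'/2}\le\zeta/2$. Hence
$$\Big|g(\pi)-\sum_o\mathbb E[g(\pi_o)h_o(\sigma)]\Big|\le\zeta/2.$$

By (F2), the conditional law of $\sigma$ given $\pi_o$ is $\pi_oW_{C^o}$. The conditional mean of each summand is therefore a witness of the form in Lemma 3, on block contents that are visible in $\sigma$. Apply that lemma with accuracy $\zeta/(2L)$ and sum over offsets. The resulting estimator has bias at most $\zeta$ and magnitude at most $2\beta^DL^{2D+2}/\zeta$.

Average it over the preprocessing batch. By Hoeffding's inequality and a union bound over at most $(n^2+1)^D$ choices of $g$, a batch of size $(\beta L)^{O(D)}\zeta^{-4}\log(n/\delta)$ makes every moment $\sum_\pi w(\pi)g(\pi)$ accurate within $2\zeta$, with probability at least $1-\delta/2$. Moments are evaluated only when needed. We work on this event.

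**Step 2: local lists.** Given any set $T$ of at most $2\Delta$ items, we recover all orders induced on $T$ by the centers. Encode an order by its at most $m$ comparison bits, and recover the support of these bit strings one coordinate at a time. Extending the current support gives at most $s=2k$ candidates, which contain the next support.

Apply Lemma 1 with $J=\lceil\log(6m^2)\rceil$, so $t\le m^{-2}$. For a signed vector $f$ on the candidates, let $G(S)=\sum_{x\supseteq S}f(x)$. Then
$$\sum_{|S|>D}t^{|S|}G(S)^2\le s\|f\|_2^2\sum_{r>D}m^{-r}\le sm^{-D}\|f\|_2^2.$$
Since $m\ge18$, we have $J+2\le4\log m$ and $s^{J+2}\le m^D$. It follows that
$$\sum_{|S|\le D}G(S)^2\ge m^{-D}\|f\|_2^2.$$

There are at most $(m+1)^D$ moments in this sum. Least squares on their estimates recovers every candidate weight within $2\zeta(m+1)^D=\gamma/3$. Thresholding at $\gamma/2$ identifies the next support exactly.

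**Step 3: sorting one window.** Let $I=(j-\Delta,j+\Delta]\cap[n]$. By (F2), write $\sigma=\pi\tau=\pi uv$, where $v$ is Mallows noise on $I$ and $u$ increases on $I$.

Use Step 2 to find the list of orders on $T=\sigma(I)$. Apply Lemma 5, with accuracy $\eta/2$, to the order of this window. Choose a list member $a$ with probability $|\widehat u_a|/\Lambda$, put it in the window, and set $\omega=\Lambda\operatorname{sign}\widehat u_a$. With the remaining probability, set $\omega=0$. Conditional on $u$, the signed law of the result is within $\eta/2$ of the point mass at $\pi u$.

Now apply independent Mallows noise $v'$ to the two parts of $I$ on either side of $j$, and call the result $\sigma'$. By (F2), the permutations preserving $j$ factor uniquely as $uv'$, where $u$ preserves $j$ and increases on both parts. Such a $u$ also increases on all of $I$. Therefore, conditional on $u$ preserving $j$, the product $uv'$ has law $W_{\{j\}}$.

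If $u$ breaks $j$, there are $p\le j<p'$ with $u(p)>j\ge u(p')$. At least one of $p,p'$ is outside $I$, where $u=\tau$. By (F1), this event has probability at most $2\sum_{x>\Delta}\phi^x\le2\phi^\Delta/\mu$. Conditioning it away changes the law by at most $4\phi^\Delta/\mu\le\eta/2$ in $\ell_1$. The total error is at most $\eta$.

**Complexity.** Put $y=\ln(e/(\gamma\eta))$. By (5), $D\le(2/\mu)^{O(1)}$ and $m,L\le(2y/\mu)^{O(1)}$. Also $D=O(\log k)$ and $y^D\le D^De^y$. Consequently,
$$(2y/\mu)^{O(D)}\le(2/\mu)^{O(\log k)}e^{O(y)}=\big(K/(\gamma\eta)\big)^{O(1)}.$$
This gives the stated sample and time bounds for all three steps. ∎

### C.3 Proof of Theorem 3

Condition on successful preprocessing. For the analysis, define the level-$j$ estimates using the true set of prefixes of length $j-1$. These candidate lists do not depend on the estimation batch, and there are at most $kn^2$ estimates over all levels.

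Under $\pi W_{\{j\}}$, the first $j$ entries have the same item set as the length-$j$ prefix of $\pi$. Their order is a Mallows sample around that prefix, which belongs to the corresponding candidate group. Lemma 5 and Proposition 4 thus bound the bias of each estimated prefix weight by
$$\xi/4+\Lambda\cdot\xi/(4\Lambda)=\xi/2.$$

Each summand has magnitude $K^{O(1)}$. Hoeffding's inequality and a union bound show that $K^{O(1)}\xi^{-2}\log(n/\delta)$ samples make all estimates accurate within $\xi$, with probability at least $1-\delta/2$.

Every true prefix has weight at least $\gamma$, every other candidate has weight zero, and $\xi\le\gamma/3$. By induction, the algorithm uses exactly the lists assumed in the analysis. At level $n$ it returns the centers, with total weight error at most $k\xi\le\varepsilon$. The running time follows from Lemma 5 and Proposition 4. ∎

## Appendix D. Proof of Proposition 1

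Let $r=\lfloor\log k\rfloor+1$. For $x\in\{\pm1\}^r$, obtain $\pi_x$ from the identity by exchanging items $2i-1$ and $2i$ whenever $x_i=-1$. Take the uniform mixtures over the two values of $\prod_ix_i$. Each has $2^{r-1}\le k$ components.

Describe a sample $\sigma$ by the orders $y\in\{\pm1\}^r$ of these pairs and by its orbit $\bar\sigma$ under relabeling within the pairs. The inversions on all other pairs depend only on $\bar\sigma$, so
$$d(\pi_x,\sigma)=d_0(\bar\sigma)+\#\{i:x_i\ne y_i\}.$$
Thus $\bar\sigma$ is independent of $y$, and its law does not depend on $x$. Under the two mixtures, $y$ has probability $2^{-r}(1\pm\beta^{-r}\prod_iy_i)$.

The $\ell_1$ distance between the mixtures is $2\beta^{-r}$, and their Bhattacharyya coefficient is $\sqrt{1-\beta^{-2r}}$. The total variation distance between $N$ independent samples is therefore at most
$$\sqrt{1-(1-\beta^{-2r})^N}\le\sqrt N\,\beta^{-r}.$$
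Success probability $2/3$ requires this distance to be at least $1/3$, so $N\ge\beta^{2r}/9$. For $\phi\ge1/4$ we have $\beta^2\ge2/\mu$, and hence $\beta^{2r}\ge K$. ∎
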